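# On the fastest second-order Markov chains on planar cubic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a second order Markov chain can be, when it is trajectorially reversible and crosses all the edges of a given graph equally often. On every large connected planar cubic graph with $n$ vertices, the best relaxation time and the best worst-case asymptotic variance are of order $n$, whatever the shape of the graph. If the graph is not bipartite, the best spectral gap lies between the orders $1/n$ and $\ln(n)/n$. The obstruction extends to bounded genus. In particular these chains give no square-root speed-up on the hexagonal torus, although such a speed-up exists on the square torus, and on the hexagonal one if trajectorial reversibility is dropped. We also find the sharp bound on the determinant of the diffusion matrix of these chains on cubic graphs drawn on a torus. It is attained by the non-backtracking walk on the hexagonal lattice.

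**Keywords:** second order Markov chains, trajectorial reversibility, spectral gap, relaxation time, asymptotic variance, planar graphs, conformal structures.

**MSC2020:** first: 60J10, secondary: 05C10, 05C81, 15A18, 30F10.

## 1 Introduction

One step of memory can turn a diffusive motion into a ballistic one, as in the sampler of Diaconis, Holmes and Neal [8]. Diaconis and Miclo [9] studied this effect for second order chains whose trajectories are reversible, and asked what this kind of reversibility implies for the spectrum. They also noted that "going straight" has no evident meaning on a general regular graph. We look here for the best rule on a given graph. At a vertex of degree three, a reversible rule can carry the particle along one line, but not along two lines which cross. We will see that on a surface this local constraint has a global cost.

Let $G=(V,E)$ be a finite, simple, connected graph. Write $V_x$ for the set of neighbors of $x$, $A$ for the set of arcs (oriented edges) and $N:=|A|$. A second order chain $(X_t)_{t\in\mathbb N}$ on $G$ is given by stochastic matrices $M_y$ on the sets $V_y$:
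$$\mathbb P[X_{t+1}=z\mid X_t=y,\ X_{t-1}=x]=M_y(x,z).$$
Let $M$ be the transition matrix of $(X_t,X_{t+1})_{t\in\mathbb N}$ on $A$, let $m$ be the uniform probability on $A$ and let $\nu$ be its marginal on $V$. The chain is trajectorially reversible with respect to $m$ if, started from $m$, the vectors $(X_0,\dots,X_t)$ and $(X_t,\dots,X_0)$ have the same law for all $t$. By [9, Lemma 4], this holds exactly when all the $M_y$ are symmetric. We denote by $\mathcal R(G)$ the set of these kernels. It contains the kernel $M^{(0)}$ of the simple random walk and, if there is no leaf, that of the non-backtracking walk.

Assume that $M$ is irreducible, and let $\Theta_*(M)$ be its spectrum on the functions centered for $m$. We use the spectral gap of [9] and its one-sided version, which is insensitive to periodicity:
$$\lambda(M):=1-\max_{\theta\in\Theta_*(M)}|\theta|\ \le\ \lambda_+(M):=1-\max_{\theta\in\Theta_*(M)}\Re\theta .$$
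Following Chatterjee [5], the relaxation time $\tau(M)$ is the norm of $(I-M)^{-1}$ on the centered functions of $\mathbb L^2(m)$. Up to a universal factor, it is a lower bound for the total variation mixing time [5, Theorem 1.4]. Finally, the criterion of Neal [17] leads to
$$v(M):=\max_{f}\frac{\sigma^2(M,f)}{\mathrm{Var}_\nu(f)},\qquad \sigma^2(M,f):=\lim_{t\to\infty}\frac1t\mathrm{Var}\big(f(X_1)+\dots+f(X_t)\big),$$
where $f$ runs over the nonconstant functions on $V$. One has $v(M)\le2\tau(M)$, see (3) below.

Throughout, $c$ and $C$ are positive universal constants, which may change from line to line. Our main result is the following obstruction.

**Theorem 1** *Let $G$ be a connected cubic graph with $n$ vertices which embeds in the orientable surface of genus $g$, and assume that $n\ge C(g+1)$. Then every irreducible $M\in\mathcal R(G)$ satisfies*
$$2\tau(M)\ \ge\ v(M)\ \ge\ c\,\frac{n}{g+1},\tag{1}$$
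$$\lambda(M)\ \le\ \lambda_+(M)\ \le\ C\,\frac{(g+1)\ln n}{n}.\tag{2}$$

The kernel need not be homogeneous, and its entries may be arbitrarily close to $0$ or $1$. Since $M$ is not normal, (2) is not a formal consequence of (1), see Remark 12. In the other direction, no topological assumption is needed.

**Theorem 2** *On every connected graph of minimal degree at least two, there is an irreducible $M\in\mathcal R(G)$ with $\tau(M)\le C|E|$ and $\lambda_+(M)\ge c/|E|$. If $G$ is not bipartite, it can be chosen so that also $\lambda(M)\ge c/|E|$.*

Thus on large connected planar cubic graphs, the optimal values of $\tau$ and $v$ over $\mathcal R(G)$ are always of order $n$. For the simple random walk on these graphs, the relaxation time ranges from order $n$ to order $n^2$. For the spectral gap a factor $\ln n$ separates our two bounds, and we do not know whether it can be removed.

On large scales the obstruction can be given a sharp form. Let $G$ be drawn without crossings on a torus $\mathbb R^2/\Gamma$, all the faces being discs. The chain lifts to a walk $(\widetilde X_t)$ in the plane, with diffusion matrix $\Sigma(M):=\lim_{t\to\infty}\mathrm{Cov}(\widetilde X_t-\widetilde X_0)/t$.

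**Theorem 3** *If $G$ is a cubic graph with $n$ vertices, drawn in this way on a torus of area $a$, then every irreducible $M\in\mathcal R(G)$ satisfies*
$$\sqrt{\det\Sigma(M)}\ \le\ \frac{2}{\sqrt3}\,\frac an .$$
*Equality holds when all the faces are hexagons and $M$ is the non-backtracking kernel. Among the kernels whose matrices $M_x$ are all irreducible, there is no other case of equality.*

The degree and the reversibility are both essential in Theorem 1. Call hexagonal torus of side $\ell\ge3$ the quotient of the hexagonal lattice by $\ell$ times its translation lattice. It has $n=2\ell^2$ vertices. The relaxation time of its simple random walk is of order $\ell^2$, so by (1) no kernel of $\mathcal R(G)$ gains more than a constant factor.

**Proposition 4** *On the square torus $\mathbb Z_\ell^2$, some $M\in\mathcal R(G)$ has $\tau(M)\le C\ell$. On the hexagonal torus of side $\ell$, some second order kernel which preserves $m$, but is not trajectorially reversible, has $\tau(M)\le C\ell$.*

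The first assertion is only recalled for comparison. Eberle and Lörler [10] recently proved, in continuous time, the square-root speed-up conjectured in [9] for Abelian groups.

Let us situate these results. A second order chain is a lift of the simple random walk. The general lower bound of Chen, Lovász and Pak [6] for lifts is the inverse conductance, and lifts with enough memory reach it up to a logarithm. On the hexagonal torus it gives $\sqrt n$, where (1) gives $n$. For the simple random walk itself, with bounded degree, a gap at most of order $(g+1)/n$ is known from Spielman and Teng [19], Kelner [14], and Amini and Cohen-Steiner [2]. Theorem 1 extends this to all of $\mathcal R(G)$ in degree three, with a logarithmic loss for the eigenvalues, and Proposition 4 shows that (1) fails in degree four. The non-backtracking walk was analyzed by Alon, Benjamini, Lubetzky and Sodin [1]. Gilbert and Sanders [11] computed the diffusion coefficients of homogeneous persistent walks on the hexagonal lattice. We know of no earlier bound beyond those for general lifts that is valid for all the kernels of $\mathcal R(G)$ on these graphs.

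The proof goes through an electrical network which is in general very anisotropic. At a cubic vertex, however, the product of its two principal conductances is at most $9$. In dimension two, such a determinant is the only thing that a change of conformal structure cannot absorb, a fact familiar from the theory of composite media since Keller [13]. So we let the chain choose the conformal structure, and then apply the method of Yang and Yau [20] and Korevaar [15].

The network is introduced in the next section. We prove (1) in Section 3 and (2) in Section 4. Section 5 constructs the chain of Theorem 2, and Section 6 deals with Theorem 3 and Proposition 4.

## 2 Trajectorial reversibility and networks

We associate here to $M\in\mathcal R(G)$ a quadratic form which controls both its asymptotic variances and its relaxation time.

Functions on $A$ are endowed with the scalar product of the counting measure. Define
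$$JF(x,y):=F(y,x),\qquad QF(x,y):=\sum_{z\in V_x}M_x(y,z)F(x,z).$$
Then $M=JQ$, where $J$ is a self-adjoint involution and $Q$ is a self-adjoint contraction. This structure appears in [9, Lemma 7] and is exploited by Andrieu and Livingstone [3]. We write $F_\pm:=(F\pm JF)/2$. The function $F$ is called symmetric if $F_-=0$, and it is then a function on $E$. It is called antisymmetric if $F_+=0$.

For irreducible $M$ and a real centered function $f$ on $A$, the asymptotic variance of the sums of the $f(X_t,X_{t+1})$ is classically given by
$$N\sigma^2(M,f)=2\langle f,F\rangle-\|f\|^2,\qquad\text{where }(I-M)F=f.\tag{3}$$

Assume in this section that $I+Q$ is invertible. As one passes from a scattering matrix to an admittance matrix in circuit theory, set
$$Y:=(I-Q)(I+Q)^{-1},\qquad \mathcal E(u):=\langle u,Yu\rangle=\sum_{x\in V}\mathcal E_x(u).$$
Here $\mathcal E_x$ is the form of the block $Y_x:=(I-M_x)(I+M_x)^{-1}$. It is nonnegative, depends only on $u(x,\cdot)$, and is unchanged when a constant is added to $u(x,\cdot)$.

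Given $F$, put $w:=(I+Q)F$. Then $F=(w+Yw)/2$ and $QF=(w-Yw)/2$, whence
$$J(I-M)F=(Yw)_+-w_-,\qquad J(I+M)F=w_+-(Yw)_- .\tag{4}$$

**Lemma 5** *Let $M$ be irreducible and let $f$ be real and centered.*

*(i) If $f$ is symmetric, then $\langle f,u\rangle^2\le N\sigma^2(M,f)\,\mathcal E(u)$ for every real symmetric $u$.*

*(ii) If $f$ is antisymmetric, then $N\sigma^2(M,f)=\min\{\mathcal E(w):w_-=f\}$. A function $w$ with $w_-=f$ is a minimizer if $Yw$ is antisymmetric.*

**Proof**

Take $F$ as in (3), so that $N\sigma^2=\langle f,w\rangle+\langle f,Yw\rangle-\|f\|^2$.

In case (i), (4) says that $w$ is symmetric and $(Yw)_+=f$. Hence $N\sigma^2=\langle f,w\rangle=\mathcal E(w)$. Moreover $\langle f,u\rangle=\langle Yw,u\rangle$, and the Cauchy–Schwarz inequality concludes.

In case (ii), it says that $w_-=f$ and $(Yw)_+=0$. Hence $N\sigma^2=\langle f,Yw\rangle=\mathcal E(w)$. Finally, whenever $Yw$ is antisymmetric, $\mathcal E(w+u)=\mathcal E(w)+\mathcal E(u)$ for all symmetric $u$. ■

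**Lemma 6** *Assume that $I+Q\ge\delta I$ with $\delta\in(0,1]$. Let $K>0$ and $\kappa:=K+2/\delta$.*

*(i) Every nonreal eigenvalue $\theta$ of $M$ satisfies $|\theta|^2\le1-\delta$.*

*(ii) If $\|u\|^2\le K\mathcal E(u)$ for all centered symmetric $u$, then $M$ is irreducible and $\tau(M)\le4\kappa$.*

*(iii) If $\|u\|^2\le K\mathcal E(u)$ for all antisymmetric $u$, then $\|(I+M)^{-1}\|\le4\kappa$.*

**Proof**

(i) If $QF=\theta JF$ with $\theta\notin\mathbb R$, the real numbers $\langle F,QF\rangle$ and $\langle F,JF\rangle$ must vanish. The spectrum of $Q$ lies in $[\delta-1,1]$, so $Q^2\le\delta Q+(1-\delta)I$. Thus $|\theta|^2\|F\|^2=\|QF\|^2\le(1-\delta)\|F\|^2$.

(ii) Let $F$ be real and centered, and put $\eta:=\|(I-M)F\|$. By (4), $\|w_-\|\le\eta$ and $\|(Yw)_+\|\le\eta$. Since $Y\le\kappa I$ and $w_+$ is centered,
$$\|Yw\|\le\sqrt{\kappa\mathcal E(w)},\qquad \|w_+\|\le\sqrt{\kappa\mathcal E(w_+)}\le\sqrt{\kappa\mathcal E(w)}+\kappa\eta .$$
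Therefore
$$\mathcal E(w)=\langle w_+,(Yw)_+\rangle+\langle w_-,Yw\rangle\le2\eta\sqrt{\kappa\mathcal E(w)}+\kappa\eta^2 .$$
This gives $\mathcal E(w)\le9\kappa\eta^2$, and then $\|F\|\le4\kappa\eta$.

(iii) Use the second identity of (4) and exchange the roles of $+$ and $-$. ■

## 3 Cubic graphs and Riemann surfaces

The goal of this section is to construct a slowly varying function adapted to the chain, and to deduce (1). We begin with what happens at a single vertex.

**Lemma 7** *Let $P$ be an irreducible symmetric stochastic $3\times3$ matrix. Label the indices so that $p:=P(1,2)\ge q:=P(1,3)\ge r:=P(2,3)$, and put $\epsilon:=1-p\in(0,1]$. Then $I+P$ is invertible, and with $Y_P:=(I-P)(I+P)^{-1}$, we have for all $j,u\in\mathbb R^3$*
$$\langle j,(I+P)j\rangle\ge j_3^2/4,\tag{5}$$
$$\langle u,Y_Pu\rangle\le C\Big(\frac{(u_1-u_2)^2}{\epsilon}+\epsilon\Big(u_3-\frac{u_1+u_2}2\Big)^2\Big).\tag{6}$$
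*The two nonzero eigenvalues of $Y_P$ satisfy $y_1y_2\le9$, with equality only for $p=q=r=1/2$.*

**Proof**

Note that $r\le q\le\min(p,1-p)\le1/2$, and that
$$\langle j,(I+P)j\rangle=2\sum_iP(i,i)j_i^2+\sum_{i<k}P(i,k)(j_i+j_k)^2 .$$
If $P(3,3)\ge1/4$, then (5) is clear. Otherwise $q+r>3/4$, so $p,q,r\ge1/4$, and (5) follows from $\sum_{i<k}(j_i+j_k)^2\ge|j|^2$.

Next, use $(j_i+j_3)^2\ge j_i^2/2-j_3^2$ and $P(1,1)+q=P(2,2)+r=\epsilon$ to get
$$\langle j,(I+P)j\rangle\ge\frac\epsilon2(j_1^2+j_2^2)-j_3^2 .$$
Adding eight times (5), we find $I+P\ge(\epsilon/18)I$.

For (6) we may assume that $u_1+u_2=0$. Put $d:=|u_1-u_2|$. As $q,r\le\epsilon$,
$$\langle u,(I-P)u\rangle\le C(d^2+\epsilon u_3^2),\qquad |(I-P)u|\le C(d+\epsilon|u_3|).$$
Then (6) follows from the identity $2Y_P=(I-P)+(I-P)(I+P)^{-1}(I-P)$.

Finally, let $s_1:=p+q+r$ and $s_2:=pq+qr+rp$. The nonzero eigenvalues of $I-P$ have sum $2s_1$ and product $3s_2$, so
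$$y_1y_2=\frac{3s_2}{4-4s_1+3s_2}.$$
The bound $y_1y_2\le9$ thus amounts to $3-3s_1+2s_2\ge0$. This expression decreases strictly when $r$ is raised to $q$, and then when $p$ is raised to $1-q$. Its final value is $q(1-2q)\ge0$. Since $q>0$ by irreducibility, equality forces $p=q=r=1/2$. ■

Let now $G$ be cubic and embedded in a closed oriented surface, all the faces being discs. For each $x\in V$, choose any Euclidean triangle $\Delta_x$, and label its sides by the edges at $x$, in their cyclic order. Glue the two sides with the same label by an affine map, coherently with the orientations. Their lengths may differ. We obtain the dual triangulation of the surface, which we call $\mathcal X$.

For a function $\varphi$ on $\Delta_x$, write $D_x(\varphi):=\int_{\Delta_x}|\nabla\varphi|^2$, and let $\bar\varphi(e)$ be its mean on the side $e$. The mean is the same from both triangles, because the gluing is affine. For a triple $u$ of numbers indexed by the sides, $D_x[u]$ denotes the Dirichlet integral of the affine function taking these values at the midpoints. This is the finite element of Crouzeix and Raviart [7].

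**Lemma 8** *The space $\mathcal X$ is a compact Riemann surface, in which the interiors of the $\Delta_x$ are conformally embedded. If $\varphi$ is continuous on $\Delta_x$ and belongs to $H^1(\Delta_x)$, then $D_x[\bar\varphi]\le D_x(\varphi)$, with equality only if $\varphi$ is affine.*

**Proof**

A chart across a side is obtained by rescaling one of the two triangles and unfolding. Doing so successively around a corner gives a sector of some angle $\alpha>0$, whose boundary rays are identified by $\zeta\mapsto\rho e^{i\alpha}\zeta$ for some $\rho>0$. The exponent $\beta:=2\pi i/(\ln\rho+i\alpha)$ has positive real part, and $\zeta^\beta$ is a chart at this corner.

By the Gauss–Green formula, $\int_{\Delta_x}\nabla\varphi$ depends only on the means of $\varphi$ on the sides. So the gradient of the affine function is the mean of $\nabla\varphi$, and Jensen's inequality concludes. ■

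We will use the following case of a theorem of Grigor'yan, Netrusov and Yau [12, Theorem 1.1]. There is $c_0>0$ such that for every finite non-atomic measure $\mu$ on the round sphere $\mathbb S^2$ and every $k\ge1$, one can find $k$ annuli $\{r_i\le d(o_i,\cdot)<R_i\}$, each of measure at least $c_0\mu(\mathbb S^2)/k$, whose doubles $\{r_i/2\le d(o_i,\cdot)<2R_i\}$ are disjoint. Cutting off linearly in the distance gives Lipschitz functions $\psi_1,\dots,\psi_k\ge0$ with
$$\sum_i\psi_i\le1,\qquad\int_{\mathbb S^2}|\nabla\psi_i|^2\le C,\qquad\int\psi_i^2\,d\mu\ge c_0\,\mu(\mathbb S^2)/k.\tag{7}$$

Until the end of the proof of Theorem 1, $G$ is as in that theorem. Lowering $g$ if necessary, we assume that the faces are discs. We also assume that all the $M_x$ are irreducible. This is no loss: replace $M$ by $(1-\eta)M+\eta M^{(0)}$ and let $\eta\to0$, noting that $v$ and $\lambda_+$ are continuous at an irreducible kernel.

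Apply Lemma 7 to $M_x$. Let $\epsilon_x$ be the resulting parameter, and $e_x$ the edge with label $3$. Let $H\subset A$ consist of the two orientations of all the edges $e_x$, so that $|H|\ge n$.

**Proposition 9** *There is a symmetric function $u:A\to[0,1]$ with $\mathcal E(u)\le C(g+1)$ and*
$$\sum_{x\in V}(f(x)-\nu[f])^2\ge cn,\qquad\sum_{a\in H}(u(a)-u_H)^2\ge cn,$$
*where $f(x):=\sum_{y\in V_x}u(x,y)$ and $u_H$ is the mean of $u$ on $H$.*

**Proof**

Take for $\Delta_x$ the isosceles triangle of height $1$ whose base has length $\epsilon_x$ and label $e_x$. A direct computation gives
$$D_x[u]=\frac{2(u_1-u_2)^2}{\epsilon_x}+2\epsilon_x\Big(u_3-\frac{u_1+u_2}2\Big)^2 .$$
By (6) and Lemma 8, $\mathcal E_x(\bar\varphi)\le CD_x(\varphi)$.

The triangle $\Delta_x$ contains the isosceles triangle with the same base and height $\epsilon_x$, whose shape is fixed. The Poincaré trace inequality there is scale invariant, and gives
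$$\overline{\varphi^2}(e_x)-\bar\varphi(e_x)^2\le CD_x(\varphi).\tag{8}$$

By the Riemann–Roch theorem, there is a nonconstant holomorphic map $\Phi:\mathcal X\to\mathbb S^2$ of degree at most $g+1$. Let $\mu$ be the image by $\Phi$ of the sum over $x$ of the uniform probabilities on the bases of the $\Delta_x$. It has mass $n$ and no atom. Fix $k:=\lceil36/c_0\rceil$ and put $\varphi_i:=\psi_i\circ\Phi$, with the $\psi_i$ of (7). By conformal invariance, $\sum_xD_x(\varphi_i)\le C(g+1)$.

Since $\sum_i\bar\varphi_i\le1$, one of the functions $\bar\varphi_i$, which we call $u$, satisfies $\sum_{a\in A}u(a)\le3n/k$. We have $\mathcal E(u)\le C(g+1)$. By (7) and (8),
$$\sum_xu(e_x)^2\ge\frac{c_0n}k-C(g+1)\ge\frac{c_0n}{2k},$$
provided that $n/(g+1)$ is large enough.

Each of the families $(f(x))_{x\in V}$ and $(u(a))_{a\in H}$ therefore has at least $n$ terms, sum at most $3n/k$, and sum of squares at least $c_0n/(2k)$. Its centered sum of squares is at least $c_0n/(2k)-9n/k^2\ge c_0n/(4k)$. ■

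**Proof of (1)**

Let $f_0:=f-\nu[f]$ and $S:=\sum_xf_0(x)^2\ge cn$. The symmetric function $\hat f(x,y):=(f_0(x)+f_0(y))/2$ has the same asymptotic variance as $f$, since the corresponding sums along a trajectory differ, after centering, by a bounded term. Moreover $\langle\hat f,u\rangle=S$. Lemma 5(i) gives
$$\sigma^2(M,f)\ge\frac{S^2}{3n\,\mathcal E(u)}=\frac{S}{3\mathcal E(u)}\mathrm{Var}_\nu(f)\ge c\,\frac n{g+1}\mathrm{Var}_\nu(f).\qquad ■$$

## 4 From the test function to the spectrum

No variational principle is available for the eigenvalues of $M$. We first show that the chain watched only on $H$ has two real eigenvalues near $1$. We then return to $M$ by counting closed paths.

Put $s:=(g+1)/n$ and $z:=1-s$. Since $\lambda_+\le2$, we may assume that $s\ln n$ is smaller than any prescribed universal constant. Let $\Pi$ be the multiplication by the indicator function of $H$. It commutes with $J$. For antisymmetric $j$, summing (5) over the vertices gives $\langle j,(I+Q)j\rangle\ge\|\Pi j\|^2/8$. As $z\ge1/2$, we deduce
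$$\langle j,(I+zQ)j\rangle\ge\frac1{16}\|\Pi j\|^2+s\|j\|^2.\tag{9}$$

**Lemma 10** *All the roots of the polynomial $t\mapsto\det(I-zM-t\Pi)$ satisfy $|1-t|<1$, and the nonreal ones satisfy $\Re t\ge1/32$. At least two roots, counted with multiplicity, lie in $(0,C_1s)$, where $C_1\ge1$ is universal.*

**Proof**

Let $(I-zM)F=t\Pi F$ with $F\ne0$. Then $\Pi F\neq0$, and $\|(I-t\Pi)F\|=\|zMF\|<\|F\|$. This forces $|1-t|<1$.

Consider the matrix $S(t):=J-zQ-tJ\Pi$, which is self-adjoint for real $t$ and equals $J(I-zM-t\Pi)$. If $t\notin\mathbb R$, the imaginary part of $\langle F,S(t)F\rangle=0$ gives $\langle F,J\Pi F\rangle=0$, that is, $\|\Pi F_-\|^2=\|\Pi F\|^2/2$. Hence by (9),
$$\Re t\,\|\Pi F\|^2=\Re\langle F,(I-zM)F\rangle=\langle F_+,(I-zQ)F_+\rangle+\langle F_-,(I+zQ)F_-\rangle\ge\frac1{32}\|\Pi F\|^2 .$$

Let now $t\in[0,1/32]$, and let $F=h+j$ be real, with $h$ symmetric and $j$ antisymmetric. We have
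$$\langle F,(J-zQ)F\rangle=\langle h,(I-zQ)h\rangle+2\langle(I-zQ)h,j\rangle-\langle j,(I+zQ)j\rangle .$$
The middle term is at most
$$2\langle h,(I-zQ)^2(I+zQ)^{-1}h\rangle+\tfrac12\langle j,(I+zQ)j\rangle .$$
For $q\in(-1,1]$,
$$1-zq+\frac{2(1-zq)^2}{1+zq}\le4\,\frac{1-zq}{1+zq}\le4\,\frac{1-q}{1+q}+4s .$$
Together with (9), this yields
$$\langle F,S(t)F\rangle\le4\mathcal E(h)+4s\|h\|^2-t\|\Pi h\|^2-\frac s2\|j\|^2 .$$

Take $h=\alpha+\beta(u-u_H)$, with $u$ given by Proposition 9. Then
$$4\mathcal E(h)+4s\|h\|^2\le Csn(\alpha^2+\beta^2),\qquad\|\Pi h\|^2\ge cn(\alpha^2+\beta^2).$$
So for a large universal $C_1$, and $s\le1/(32C_1)$, the matrix $S(C_1s)$ is negative definite on a space of dimension $N/2+2$.

On the other hand, $S(0)$ has the same signature as $J$, because $\|zQ\|<1$. It has $N/2$ negative and $N/2$ positive eigenvalues. Two of the ordered eigenvalues of $S(t)$ must therefore vanish in $(0,C_1s)$. If they vanish at the same point, this point is a multiple root of the determinant. ■

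For a nonnegative matrix $P$ on $A$ with spectral radius less than $1$, the induced matrix on $H$ is
$$P_H:=P_{HH}+P_{HH^c}(I-P_{H^cH^c})^{-1}P_{H^cH}.$$
The next lemma expresses the compatibility of loop measures with induced chains, for which see Le Jan [16].

**Lemma 11** *For every integer $T\ge1$, we have $\sum_{l\ge T}\mathrm{tr}(P_H^l)/l\le\sum_{l\ge T}\mathrm{tr}(P^l)/l$.*

**Proof**

Let $w(L,l)$ be the total $P$-weight of the rooted closed paths of length $L$ which visit $H$ exactly $l$ times. By invariance under rotation, those rooted in $H$ have total weight $(l/L)\,w(L,l)$. Thus $\mathrm{tr}(P_H^l)/l=\sum_{L\ge l}w(L,l)/L$. Sum over $l\ge T$ and use $\sum_lw(L,l)=\mathrm{tr}(P^L)$. ■

**Proof of (2)**

Take $P:=(I+zM)/2$ and $\Psi(\zeta):=\sum_{l\ge T}\zeta^l/l$. Lemma 11 says that the sum of $\Psi$ over the eigenvalues of $P_H$ is at most its sum over the eigenvalues of $P$.

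By Schur's determinant formula, the eigenvalues of $P_H$ are the numbers $1-t/2$, where $t$ runs over the roots of Lemma 10. The real ones lie in $(0,1)$, and two of them exceed $1-C_1s/2$. For the others,
$$|1-t/2|^2\le1-\Re t/2\le1-1/64 .$$

Define $\gamma>0$ by $1-\gamma:=\max_{\theta\in\Theta_*(M)}|1+\theta|/2$. One eigenvalue of $P$ is $1-s/2$, and the others have modulus at most $z(1-\gamma)+s/2\le1-\gamma/2$. Using $|\Psi(\zeta)|\le|\zeta|^T/(T(1-|\zeta|))$, we obtain
$$2\Psi(1-C_1s/2)-\Psi(1-s/2)\le CNe^{-T/128}+\frac{2Ne^{-\gamma T/2}}{\gamma T}.\tag{10}$$

When $\eta T\le1$, we have $\Psi(1-\eta)=\ln(1/(\eta T))+O(1)$. So for $T=\lfloor c_1/s\rfloor$ with $c_1\le1/C_1$, the left-hand side of (10) is at least $\ln(1/c_1)-C$. Fix the universal constant $c_1$ so that this is at least $2$.

As $s\ln n$ is small and $N=3n$, the first term on the right of (10) is at most $1$. The second is then at least $1$, which forces $\gamma T\le2\ln(2N)$. Hence $\gamma\le Cs\ln n$.

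Finally, $|1+\theta|^2/4\le(1+\Re\theta)/2$ in the unit disc, so $\lambda_+(M)\le4\gamma$. ■

**Remark 12** A large relaxation time does not by itself produce an eigenvalue near $1$, even within $\mathcal R(G)$. On the path $\{0,\dots,n\}$, $n\ge2$, let the chain turn back at the interior vertex $k$ with probability $1/(k+1)$. Let $a_k$ and $b_k$ be the values on $(k-1,k)$ and $(k,k-1)$ of a left eigenvector with eigenvalue $\theta\neq0$. The equations at the vertices $0,\dots,n-1$ determine them up to a factor:
$$a_k=\theta^k,\qquad b_k=\theta^{k-1}(1+k(\theta^2-1)).$$
The equation $\theta b_n=a_n$ at the last vertex gives $\theta^2=1$. Thus $\lambda_+(M)=1$, while the test function $F(x,y)=x-n/2$ shows that $\tau(M)\ge cn$. This is a discrete counterpart of the damped strings of Castro and Cox [4]. It also shows that (2) cannot be extended to all planar graphs of degree at most three. □

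## 5 A chain with linear relaxation time

We now prove Theorem 2. The chain runs almost freely along the heavy paths of a spanning tree, in the sense of Sleator and Tarjan [18]. It enters each side branch with a probability proportional to the size of that branch.

Choose a spanning tree of $G$, a proper coloring $\chi:V\to\{-1,1\}$ of this tree, and an edge $\{o,o'\}$ outside it. If $G$ is not bipartite, choose this edge with $\chi(o)=\chi(o')$. Root the spanning tree at $o$.

We build an auxiliary tree $\mathcal T$. Its nodes are the edges of the spanning tree, together with the arcs whose edge is outside the spanning tree. In this way each arc determines a node. For $x\ne o$, let $p_x$ be the edge joining $x$ to its parent, and let $p_o:=(o,o')$ be the root of $\mathcal T$. The children of $p_x$ are the other nodes determined by the arcs leaving $x$. There is at least one.

Give mass $1$ to every node, except the leaf $(o',o)$, which gets mass $N$. Let $W(b)\le2N$ be the mass of the subtree of $b$. Choose a child $h_x$ of $p_x$ with maximal $W$, and call the other children light. The links from $p_x$ to $h_x$ split $\mathcal T$ into heavy paths, and the one starting at the root ends at $(o',o)$.

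For a heavy path $\mathcal P$, let $W(\mathcal P)$ be the value of $W$ at its top. Write $x\in\mathcal P$ when $p_x\in\mathcal P$. For such an $x$ and a light child $b$ of $p_x$, put
$$\epsilon_b:=\frac{W(b)}{4W(\mathcal P)},\qquad\epsilon(x):=\sum_b\epsilon_b,\qquad\delta:=\frac1{4N},$$
the sum being over the light children of $p_x$. Note that $\sum_{x\in\mathcal P}\epsilon(x)\le1/4$. Define the symmetric stochastic matrix $M_x$ by
$$M_x(p_x,h_x)=1-\delta-\epsilon(x),\qquad M_x(p_x,p_x)=M_x(h_x,h_x)=\delta,$$
$$M_x(b,p_x)=M_x(b,h_x)=\epsilon_b,\qquad M_x(b,b)=1-2\epsilon_b,$$
the entries between distinct light children being zero. All the diagonal entries are at least $\delta$, so $I+Q\ge\delta I$.

**Lemma 13** *Let $u$ be a real function on $A$ which is symmetric on the edges of the spanning tree. Then*
$$\|u-u(o,o')\|^2\le CN\mathcal E(u),\qquad(u(o,o')-u(o',o))^2\le2\mathcal E(u).$$

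**Proof**

We view $u$ as a function on $\mathcal T$. The vector $\mathbb 1_{p_x}-\mathbb 1_{h_x}$ is an eigenvector of $M_x$ with eigenvalue $r_x-1$, where $r_x:=2\delta+\epsilon(x)\le1$. Also $Y_x\ge(I-M_x)/2$. Consequently
$$\mathcal E_x(u)\ge\frac{(u(p_x)-u(h_x))^2}{2r_x},\qquad\mathcal E_x(u)\ge\frac12\sum_b\epsilon_b(u(b)-u(p_x))^2 .$$
Put $\mathcal E_{\mathcal P}:=\sum_{x\in\mathcal P}\mathcal E_x(u)$. Since $\sum_{x\in\mathcal P}r_x\le1$, we get
$$\max_{b,b'\in\mathcal P}(u(b)-u(b'))^2\le2\mathcal E_{\mathcal P},\qquad\sum_{x\in\mathcal P}\sum_bW(b)(u(b)-u(p_x))^2\le8W(\mathcal P)\mathcal E_{\mathcal P}.\tag{11}$$
The first bound, for the path of the root, is the second assertion of the lemma.

Say that $\mathcal P$ has generation $k$ if there are $k$ light nodes on the way from the root to its top, the top included. Then $W(\mathcal P)\le2^{1-k}N$. For a node $b$, write $u(b)-u(p_o)=\sum_ku_k(b)$. Here $u_k(b)$ is the increment of $u$, on the way to $b$, from the top of the heavy path of generation $k$ to the top of the next one, or to $b$ if there is no next one. It is zero if generation $k$ is not reached. By (11),
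$$\sum_bu_k(b)^2\le20\sum_{\mathcal P\text{ of generation }k}W(\mathcal P)\mathcal E_{\mathcal P}\le40\cdot2^{-k}N\mathcal E(u).$$
Sum the square roots over $k$, and recall that a node corresponds to at most two arcs. ■

**Proof of Theorem 2**

By Lemma 13, Lemma 6(ii) applies with $K=CN$, so $\tau(M)\le CN$. A real $\theta\in\Theta_*(M)$ satisfies $1-\theta\ge1/\tau(M)$. A nonreal one satisfies $|\theta|\le1-\delta/2$, by Lemma 6(i). Hence $\lambda_+(M)\ge c/N$.

Suppose that $G$ is not bipartite, and let $u$ be antisymmetric. The function $\tilde u(x,y):=\chi(x)u(x,y)$ has the same norm and the same energy as $u$. It is symmetric on the spanning tree, and $\tilde u(o',o)=-\tilde u(o,o')$. The two bounds of Lemma 13 then give $\|u\|^2\le CN\mathcal E(u)$. By Lemma 6(iii), the real eigenvalues also satisfy $1+\theta\ge c/N$. ■

## 6 A case study: the hexagonal lattice

To obtain sharp constants, we choose triangles which reproduce the forms $\mathcal E_x$ exactly.

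**Proof of Theorem 3**

By continuity of the asymptotic variances, it is enough to treat the case where all the $M_x$ are irreducible.

For an equilateral triangle, $D_x[u]=2\sqrt3\sum_i(u_i-\bar u)^2$, where $\bar u$ is the mean of the triple. Deforming the triangle by a linear map $B$ replaces the identity matrix, acting on gradients, by $|\det B|B^{-1}B^{-T}$. This runs over all the positive definite matrices of determinant $1$. So we can choose $\Delta_x$ in such a way that, by Lemma 7,
$$\mathcal E_x(u)=\frac{\sqrt{y_1y_2}}{2\sqrt3}\,D_x[u]\le\frac{\sqrt3}2\,D_x[u],\tag{12}$$
where $y_1,y_2$ are the nonzero eigenvalues of $Y_x$. For the non-backtracking kernel, $y_1=y_2=3$ and the triangle is equilateral.

The surface $\mathcal X$ is a complex torus, topologically identified with $\mathbb R^2/\Gamma$. Its universal cover is $\mathbb C$, on which $\gamma\in\Gamma$ acts as the translation by $\Omega\gamma$, for some real linear isomorphism $\Omega:\mathbb R^2\to\mathbb C$. For $\xi\in\mathbb R^2$, let $\varphi_\xi(\zeta):=\xi\cdot\Omega^{-1}\zeta$. Then
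$$\mathcal D(\xi):=\sum_{x\in V}D_x(\varphi_\xi)=a\,|\det\Omega|\,|\Omega^{-T}\xi|^2$$
is a quadratic form of determinant $a^2$.

On the arcs of the lifted graph in $\mathbb R^2$, define
$$w(x,y):=2\big(\bar\varphi_\xi(\{x,y\})-\xi\cdot x\big).$$
This function is $\Gamma$-periodic, so it is a function on $A$, and $w_-(x,y)=\xi\cdot(y-x)$. Lemma 5(ii), (12) and Lemma 8 give
$$3n\ \xi\cdot\Sigma(M)\xi\le\mathcal E(w)=4\sum_x\mathcal E_x(\bar\varphi_\xi)\le2\sqrt3\,\mathcal D(\xi).\tag{13}$$
The announced bound follows by taking determinants.

If the determinants are equal, then (13) is an equality for every $\xi$. As $D_x(\varphi_\xi)>0$ for $\xi\ne0$, we must have $y_1y_2=9$ at every vertex. So $M$ is non-backtracking and the triangles are equilateral. By the equality case of Lemma 8, the holomorphic coordinate $\zeta$ is affine on each of them. Thus $\mathbb C$ is tiled by equilateral triangles, six around each corner, which means that all the faces of $G$ are hexagons.

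Conversely, in this situation $\mathcal X$ is flat and $\varphi_\xi$ is affine on the triangles, so the last inequality of (13) is an equality. Furthermore $Yw(x,y)$ is six times the increment of $\varphi_\xi$ from the center of $\Delta_x$ to the midpoint of the side $\{x,y\}$. This is antisymmetric, so by Lemma 5(ii) the first inequality is an equality too. ■

It remains to see how the obstruction disappears without its hypotheses.

**Proof of Proposition 4**

On the square torus, let $P$ be the deterministic kernel which goes straight on. On the hexagonal torus, color the vertices black and white, and let $d_0,d_1,d_2$ be the three vectors from a black vertex to its neighbors. After an edge of direction $i\in\mathbb Z_3$, let $P$ leave a white vertex in direction $i+1$ and a black vertex in direction $i-1$. The orbits are zigzags, which advance by one of the vectors $d_i-d_{i+1}$ every two steps. These vectors generate the translation lattice.

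In both cases take $\delta:=1/\ell$ and $M:=(1-\delta)P+\delta M^{(0)}$. The matrices $M_x$ are doubly stochastic, so $m$ is invariant. They are symmetric in the first case and not in the second.

We use the norm of $\mathbb L^2(m)$. Let $F$ be centered, with $\|F\|=1$ and $\|(I-M)F\|=\eta\delta$, where $\eta\le1$. Let $f(x)$ be the mean of $F(x,\cdot)$, also seen as a function of the arc $(x,y)$. Then
$$\|MF\|^2\le1-\delta\|F-f\|^2,\qquad\|(M-P)F\|=\delta\|F-f\| .$$
Hence $\|F-f\|^2\le2\eta$ and $\|(I-P)F\|\le3\delta\sqrt\eta$. As $P$ is an isometry,
$$\|P^tf-f\|\le9\sqrt\eta\qquad\text{for }0\le t\le2\ell .$$

Every translation of the torus is a composition of two translations along orbits of $P$, each taking at most $2\ell$ steps. So $f$ is within $C\sqrt\eta$ of all its translates, and therefore of their average. This average is zero on the square torus. On the hexagonal torus it takes opposite values on the two colors, and the case $t=1$ shows that these values are at most $C\sqrt\eta$ in modulus. Thus $1=\|F\|\le C\sqrt\eta$, which proves that $\tau(M)\le C\ell$. ■
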